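# A Short Proof of Wasserstein Contraction for Kinetic Langevin Monte Carlo Under the Stochastic Exponential Euler Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Gruffaz, Park, and Durmus showed that kinetic Langevin Monte Carlo with the exponential integrator contracts in a weighted Wasserstein distance, with an explicit coefficient, for parameters ranging from the underdamped to the overdamped regime. Their proof analyzes a block matrix inequality through five lemmas and relies on computer algebra. We give a one-page proof with the same hypotheses and the same coefficient. In a suitable complex coordinate, one step acts on each mode of a synchronous coupling as $z\mapsto A_+z+A_-\bar z$, and their coefficient comes from the fact that this map has norm $|A_+|+|A_-|$. Their linear bound on the rate then follows from convexity, by checking four points. We also recover their bound on the asymptotic bias, with smaller constants and no stochastic calculus, by comparing one step at equilibrium with a Hamiltonian trajectory.

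## 1 Introduction

Let $U:\mathbb R^d\to\mathbb R$ be a strongly convex potential with Lipschitz gradient. For a friction $\gamma>0$, an inverse mass $\eta>0$, and a Brownian motion $(B_t)_{t\ge0}$, the kinetic Langevin dynamics

$$
\mathrm dX_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\eta\nabla U(X_t)\,\mathrm dt-\gamma V_t\,\mathrm dt+\sqrt{2\gamma\eta}\,\mathrm dB_t \tag{1}
$$

preserve the probability measure $\pi$ with density proportional to $\exp(-U(x)-\|v\|^2/(2\eta))$. Kinetic Langevin Monte Carlo (KLMC) samples approximately from $\pi$ by discretizing (1). The stochastic exponential Euler scheme, or exponential integrator, freezes $\nabla U$ for a time $h$ and solves the remaining linear equation exactly.

Wasserstein guarantees for this scheme go back to Cheng et al. [CCBJ18]. They were sharpened by Dalalyan and Riou-Durand [DR20], Sanz-Serna and Zygalakis [SZ21], and Leimkuhler, Paulin, and Whalley [LPW24]. These analyses keep $h\gamma$ bounded. This excludes the overdamped scaling $h\propto\gamma\to\infty$, under which the scheme becomes Langevin Monte Carlo (LMC). Kim, Gruffaz, Park, and Durmus [KGPD25, Thm. 3.1] removed the restriction and identified the contraction coefficient exactly. Their bias and complexity bounds rest on that theorem.

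Their proof writes contraction as a block matrix inequality with an unknown rate. It takes a Schur complement, solves a quadratic equation for the rate, and determines the signs of several auxiliary polynomials. This takes five lemmas, and a linear lower bound on the rate takes two more. Several of the identities involved are obtained by symbolic computation. We know of no other proof; the more recent contraction results in [Sch26; CCLZ26] concern different integrators.

This note gives proofs that can be checked by hand and that use no result of [KGPD25].

- **Section 3.1:** We prove the contraction theorem at full strength (Theorem 3.1). The coefficient is read off from the norm of one $2\times2$ matrix, and its positivity follows from one determinant. Convexity of the norm gives the linear rate with a better constant (Proposition 3.3).
- **Section 3.2:** We prove a bias bound (Theorem 3.4) that implies [KGPD25, Thm. 3.3] term by term. The key observation is that one KLMC step started from $\pi$ is a frozen-force Hamiltonian step followed by a partial momentum refreshment, for every value of $h\gamma$.

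Several ingredients are borrowed. Synchronous coupling with an averaged Hessian is used in [CCBJ18; DR20]. The reduction to $2\times2$ matrices, in coordinates that make the weighted norm Euclidean, is developed systematically in [SZ21], which is the closest work in method. The formula for the norm of $z\mapsto A_+z+A_-\bar z$ is classical [Ahl66, Ch. I]. The bias argument extends the familiar view of LMC as one leapfrog step [Nea11], and comparison with the exact flow is standard for unadjusted Hamiltonian Monte Carlo [DE24; GBMM25].

Section 3.3 records the resulting sampling complexity, Section 4 collects some remarks, and Section 5 contains the proofs.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ for a random vector $Y$. The set of probability measures on $\mathbb R^{2d}$ with finite second moment is $\mathcal P_2$.

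### 2.1 Stochastic Exponential Euler Discretization

For $h,\gamma,\eta>0$, set

$$
\zeta=h\gamma,\qquad \delta=\mathrm e^{-\zeta},\qquad \theta=1-\delta,\qquad \sigma=\frac{\sqrt\eta}{\gamma},\qquad F=\sigma^2\nabla U .
$$

Note that $0<\theta<\min\{1,\zeta\}$. We describe a state $(x,v)$ by its position $x$ and its scaled momentum $w=v/\gamma$. Under $\pi$, the two are independent and $w\sim\mathrm N(0,\sigma^2\mathrm I_d)$. In these coordinates, the exponential integrator is the Markov kernel $K$ defined by

$$
\begin{aligned}
x^+&=x+\theta w-(\zeta-\theta)F(x)+\xi^x,\\
w^+&=\delta w-\theta F(x)+\xi^w .
\end{aligned}\tag{2}
$$

Here $(\xi^x,\xi^w)$ is a centered Gaussian vector, independent of the state, with covariance

$$
\sigma^2\begin{bmatrix}2(\zeta-\theta)-\theta^2&\theta^2\\ \theta^2&1-\delta^2\end{bmatrix}\otimes\mathrm I_d . \tag{3}
$$

This is the update [KGPD25, Eq. (5)] with its momentum line divided by $\gamma$.

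### 2.2 Assumptions on the Potential

**Assumption 2.1.** The function $U$ is twice differentiable, and $\alpha\mathrm I_d\preceq\nabla^2U\preceq\beta\mathrm I_d$ everywhere, where $0<\alpha\le\beta<\infty$.

We write $\kappa=\beta/\alpha$ for the condition number and $R(\lambda)=\sigma^2\lambda=\eta\lambda/\gamma^2$ for a scaled eigenvalue.

### 2.3 Weighted Norm and Wasserstein Distance

We use a norm of the type considered in [Mon21; LPW24], with the weights $a=4/\gamma^2$ and $b=1/\gamma$ chosen in [KGPD25]. Completing the square gives

$$
\|(x,v)\|_{a,b}^2=\|x\|^2+2b\langle x,v\rangle+a\|v\|^2=\|x+w\|^2+3\|w\|^2 . \tag{4}
$$

In particular, $\|(x,v)\|_{a,b}\le\|x\|+2\|w\|$. For $\mu,\nu\in\mathcal P_2$, let $\mathrm W_{a,b}(\mu,\nu)^2$ be the infimum of $\mathbb E\|Z-Z'\|_{a,b}^2$ over all couplings $Z\sim\mu$, $Z'\sim\nu$. The metric space $(\mathcal P_2,\mathrm W_{a,b})$ is complete [Vil09, Thm. 6.18].

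## 3 Main Results

### 3.1 Convergence to Stationarity

The first statement is [KGPD25, Thm. 3.1], with the coefficients of its polynomials written in factored form.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let*

$$
\eta\left(\frac23\,\frac{h}{\gamma(1-\delta^2)}+\frac32\,\frac1{\gamma^2}\right)\le\frac1\beta . \tag{5}
$$

*With $a_1=\frac23\zeta^2+2\theta^2$, define*

$$
\begin{aligned}
p_1(r)&=-a_1r^2+(\zeta-\delta\theta)\,r+\tfrac12(1-\delta^2),\\
p_2(r)&=a_1r^2-(1+\delta)(\zeta-\theta)\,r+\tfrac12(1+\delta)^2,\\
p_3(r)&=a_1r^2-(1-\delta)(\zeta+\theta)\,r+\tfrac12(1-\delta)^2,
\end{aligned}
$$

*and*

$$
c=\inf_{\lambda\in[\alpha,\beta]}\Big\{p_1(R(\lambda))-\sqrt{p_2(R(\lambda))\,p_3(R(\lambda))}\Big\}.
$$

*Then $c>0$, and for all $\mu,\nu\in\mathcal P_2$ and $n\ge1$,*

$$
\mathrm W_{a,b}(\mu K^n,\nu K^n)^2\le(1-c)^n\,\mathrm W_{a,b}(\mu,\nu)^2 .
$$

*Proof.* See Section 5.1.1. ∎

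Since $F$ is Lipschitz, $K$ maps $\mathcal P_2$ into itself. By Banach's fixed point theorem, $K$ therefore has exactly one stationary distribution $\pi_h$ in $\mathcal P_2$.

A condition stronger than (5), also taken from [KGPD25], gives a rate that is linear in $h$.

**Assumption 3.2.** The step size, friction, and inverse mass obey

$$
\eta\left(\frac{2h}{\gamma(1-\delta)}+\frac6{\gamma^2}\right)<\frac1\beta .
$$

**Proposition 3.3.** *Let Assumptions 2.1 and 3.2 hold, and set $\tilde c=h\eta\alpha/\gamma$. Then*

$$
\sqrt{1-c}\le1-\tfrac34\tilde c\qquad\text{and}\qquad c\ge\tilde c .
$$

*Proof.* See Section 5.1.2. ∎

The second inequality is [KGPD25, Cor. 3.2]. The first is stronger, and we use it to bound the bias.

### 3.2 Asymptotic Bias

The bias bound of [KGPD25, Thm. 3.3] reads $\mathrm W_{a,b}(\pi_h,\pi)\le E_{\rm pos}+E_{\rm mom}$, where

$$
\begin{aligned}
E_{\rm pos}^2&=d\kappa^2\sigma^2\,\frac{f_{\rm pos}(\zeta)}{2\zeta},& f_{\rm pos}(\zeta)&=\zeta^2-3+\mathrm e^{-2\zeta}(3+6\zeta+5\zeta^2+2\zeta^3),\\
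E_{\rm mom}^2&=d\kappa^2\sigma^2\,\frac{4f_{\rm mom}(\zeta)}{\zeta},& f_{\rm mom}(\zeta)&=1-\mathrm e^{-2\zeta}(1+2\zeta+2\zeta^2).
\end{aligned}
$$

Our bound is expressed through $\tau=\sqrt{2(\zeta-\theta)}$, which will be the duration of a Hamiltonian trajectory.

**Theorem 3.4.** *Under Assumptions 2.1 and 3.2,*

$$
\mathrm W_{a,b}(\pi_h,\pi)\le\kappa\sigma\sqrt d\,\frac{2\tau^3}{9\zeta}+\kappa\sigma\sqrt d\,\frac{4\theta\tau}{3\zeta}. \tag{6}
$$

*The first summand is at most $E_{\rm pos}$, and the second is at most $E_{\rm mom}$.*

*Proof.* See Section 5.2. ∎

The right side of (6) equals $\frac49\kappa\sigma\sqrt d\,\tau(1+2\theta/\zeta)$. Since $\theta\le\zeta$ and $\tau\le\min\{\zeta,\sqrt{2\zeta}\}$, one formula covers both regimes:

$$
\mathrm W_{a,b}(\pi_h,\pi)\le\frac43\,\kappa\sqrt{d\eta}\,\min\Big\{h,\sqrt{2h/\gamma}\Big\}. \tag{7}
$$

### 3.3 Sampling Complexity

**Corollary 3.5.** *Let Assumptions 2.1 and 3.2 hold, and let $\mu\in\mathcal P_2$ and $\epsilon>0$. Then $\mathrm W_{a,b}(\mu K^n,\pi)\le\epsilon$ whenever*

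$$
h\le\frac{3\epsilon}{8\kappa\sqrt{d\eta}}\qquad\text{and}\qquad n\ge\frac{4\gamma}{3h\eta\alpha}\log\frac{2\,\mathrm W_{a,b}(\mu,\pi_h)}{\epsilon}.
$$

*Proof.* By (7), $\mathrm W_{a,b}(\pi_h,\pi)\le\epsilon/2$. By Theorem 3.1 and Proposition 3.3, $\mathrm W_{a,b}(\mu K^n,\pi_h)\le\mathrm e^{-3n\tilde c/4}\,\mathrm W_{a,b}(\mu,\pi_h)\le\epsilon/2$. Add the two bounds. ∎

For $\eta=1$, $\gamma=4\sqrt\beta$, and small $\epsilon$, this gives the known count of $\mathrm O(\kappa^{3/2}d^{1/2}\alpha^{-1/2}\epsilon^{-1})$ steps, up to the logarithm [DR20; SZ21; KGPD25].

## 4 Discussions

The proof explains the form of the contraction coefficient. The polynomials $p_2$ and $p_3$ equal $2|A_+|^2$ and $2|A_-|^2$, so they measure the rotation part and the reflection part of the one-step matrix. The remaining polynomial is $p_1=1-(p_2+p_3)/2$. The matrix is affine in $\lambda$, so its norm is convex in $\lambda$, and the infimum defining $c$ is attained at $\alpha$ or at $\beta$. Condition (5) is needed only to make $c$ positive.

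There is a reason besides brevity to give an independent proof of the bias bound. The proof of [KGPD25, Lem. 5.9] weights the force increment at time $s\in[hk,t]$ by $\mathrm e^{-\gamma(s-hk)}$, whereas variation of constants in (1) gives $\mathrm e^{-\gamma(t-s)}$. The two weights are not interchangeable, because the bound on the increment grows with $s$. Theorem 3.4 shows that the bias theorem nevertheless holds as stated.

We do not claim that (7) has the optimal order in the overdamped limit. There it scales as the square root of the LMC step size, while Pedrotti and Whalley [PW26] have proved a bound for LMC that is linear in the step size. We have not attempted to extend their estimate to all frictions.

## 5 Proofs

### 5.1 Wasserstein Contraction Analysis

#### 5.1.1 Proof of Theorem 3.1

**Reduction to the plane.** Apply (2), with the same noise, to two states with positions $x_1$ and $x_2$. The noise cancels in the difference, and

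$$
F(x_1)-F(x_2)=\sigma^2H(x_1-x_2),\qquad H=\int_0^1\nabla^2U\big(x_2+t(x_1-x_2)\big)\,\mathrm dt .
$$

The matrix $H$ is symmetric with spectrum in $[\alpha,\beta]$. In an orthonormal eigenbasis of $H$, the difference of the states is updated coordinate by coordinate, and its squared norm (4) is a sum over the coordinates.

Fix a coordinate with eigenvalue $\lambda$, and let $(x,w)\in\mathbb R^2$ now denote that coordinate of the difference. Put $r=R(\lambda)$, $s=\zeta r$, and $u=\theta r$, so that $0<u<s$. Then (2) gives

$$
x^++w^+=x+w-sx,\qquad w^+=\delta w-ux . \tag{8}
$$

By (4), this coordinate contributes $|z|^2$ to the squared norm, where $z=(x+w)+\mathrm i\sqrt3\,w$. On the real and imaginary parts of $z$, the map (8) acts by the matrix

$$
S=\begin{bmatrix}1-s&s/\sqrt3\\-\sqrt3\,u&\delta+u\end{bmatrix}. \tag{9}
$$

One step thus multiplies the squared distance between the states by at most $\rho=\max_{\lambda\in[\alpha,\beta]}\|S\|^2$. Start from any coupling of $\mu$ and $\nu$ and run $n$ steps with shared noise. Taking expectations, and then the infimum over the initial coupling, yields

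$$
\mathrm W_{a,b}(\mu K^n,\nu K^n)^2\le\rho^n\,\mathrm W_{a,b}(\mu,\nu)^2 .
$$

It remains to show that $\rho=1-c$ and that $\rho<1$.

**The coefficient.** Evaluating at $z=1$ and $z=\mathrm i$ shows that $Sz=A_+z+A_-\bar z$, where

$$
2A_\pm=(1\pm\delta)-(s\mp u)\mp\frac{\mathrm i}{\sqrt3}(s\pm3u).
$$

Hence

$$
\|S\|=|A_+|+|A_-| , \tag{10}
$$

because the triangle inequality is an equality for a unit $z$ that aligns $A_+z$ with $A_-\bar z$. Since $(s\mp u)^2+\frac13(s\pm3u)^2=\frac43s^2+4u^2=2a_1r^2$, we have

$$
2|A_\pm|^2=a_1r^2-(1\pm\delta)(s\mp u)+\tfrac12(1\pm\delta)^2 .
$$

These two numbers are $p_2(r)$ and $p_3(r)$. Their average is $a_1r^2-(s-\delta u)+\frac12(1+\delta^2)=1-p_1(r)$. Squaring (10) therefore gives

$$
\|S\|^2=1-p_1(r)+\sqrt{p_2(r)\,p_3(r)},
$$

and so $\rho=1-c$.

**Positivity.** By (8),

$$
|z|^2-|Sz|^2=(2s-s^2-3u^2)\,x^2+2(s+3\delta u)\,xw+3(1-\delta^2)\,w^2 .
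$$

The coefficient of $w^2$ is positive. The determinant of this quadratic form is

$$
6(1-\delta^2)s-(4-3\delta^2)s^2-6\delta su-9u^2\;>\;s\,\big[\,6(1-\delta^2)-4s-9(1+\delta)u\,\big],
$$

where the inequality uses $0<u<s$. Since $(1+\delta)u=(1-\delta^2)r$, the bracket equals

$$
6(1-\delta^2)\left[1-r\left(\frac{2\zeta}{3(1-\delta^2)}+\frac32\right)\right],
$$

which is nonnegative by (5) and $r\le\eta\beta/\gamma^2$. The form is therefore positive definite, so $\|S\|<1$ for every $\lambda\in[\alpha,\beta]$. By continuity and compactness, $\rho<1$. ∎

#### 5.1.2 Proof of Proposition 3.3

Assumption 3.2 gives $r(2\zeta/\theta+6)<1$ for all $r\le R(\beta)$, that is, $2s+6u<\theta$. Thus $(s,u,\theta)$ lies in the tetrahedron

$$
T=\{(s,u,\theta):\ 0\le u\le s,\ \ 2s+6u\le\theta\le1\}.
$$

Regard $s,u,\theta$ as free variables in (9), with $\delta=1-\theta$. Then $S$ is affine in these variables, so $\|S\|+\frac34s$ is convex on $T$. Formula (10) gives the following values at the four vertices.

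| $(s,u,\theta)$ | $\lVert S\rVert$ | $1-\frac34s$ |
|---|---|---|
| $(0,0,0)$ | $1$ | $1$ |
| $(0,0,1)$ | $1$ | $1$ |
| $(\frac12,0,1)$ | $1/\sqrt3<0.578$ | $0.625$ |
| $(\frac18,\frac18,1)$ | $\frac12\big(\sqrt{13/12}+\sqrt{7/12}\big)<0.903$ | $0.90625$ |

Hence $\|S\|\le1-\frac34s$ throughout $T$. Since $s\ge\zeta R(\alpha)=\tilde c$, this proves $\sqrt{1-c}\le1-\frac34\tilde c$. Finally, $s\le\frac12$ on $T$, so $\tilde c\le\frac12$ and $c\ge\frac32\tilde c-\frac9{16}\tilde c^2\ge\tilde c$. ∎

### 5.2 Asymptotic Bias Analysis (Proof of Theorem 3.4)

Since $\pi_hK=\pi_h$, the triangle inequality, Theorem 3.1, and Proposition 3.3 give

$$
\mathrm W_{a,b}(\pi_h,\pi)\le\big(1-\tfrac34\tilde c\big)\,\mathrm W_{a,b}(\pi_h,\pi)+\mathrm W_{a,b}(\pi K,\pi).
$$

All terms are finite, because strong convexity implies $\pi\in\mathcal P_2$. As $\tilde c=\zeta\sigma^2\alpha$, we obtain

$$
\mathrm W_{a,b}(\pi_h,\pi)\le\frac{4}{3\zeta\sigma^2\alpha}\,\mathrm W_{a,b}(\pi K,\pi). \tag{11}
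$$

**One step at equilibrium.** Let $(x,w)\sim\pi$ in (2), and define

$$
G=\frac{\theta w+\xi^x}{\tau},\qquad G'=\delta w+\xi^w-\frac\theta\tau\,G .
$$

By (3), both $G$ and $\delta w+\xi^w$ have law $\mathrm N(0,\sigma^2\mathrm I_d)$. Their cross-covariance is $\sigma^2\tau^{-1}(\delta\theta+\theta^2)\,\mathrm I_d=\sigma^2(\theta/\tau)\,\mathrm I_d$. The jointly Gaussian vectors $G$ and $G'$ are therefore uncorrelated. The pair is also independent of $x$, so $x$, $G$, and $G'$ are mutually independent. The update (2) becomes

$$
x^+=x+\tau G-\frac{\tau^2}2F(x),\qquad w^+=\frac\theta\tau\big(G-\tau F(x)\big)+G' . \tag{12}
$$

**Comparison with a Hamiltonian trajectory.** Let $q$ solve $\ddot q_t=-F(q_t)$ with $(q_0,\dot q_0)=(x,G)\sim\pi$. This flow conserves $U(q)+\|\dot q\|^2/(2\sigma^2)$. It also preserves Lebesgue measure by Liouville's theorem, which extends to Lipschitz $F$ by mollification. Hence $(q_t,\dot q_t)\sim\pi$ for every $t$, independently of $G'$. It follows that

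$$
(x^*,w^*)=\Big(q_\tau,\ \frac\theta\tau\,\dot q_\tau+G'\Big)
$$

has the same law as $(x,\frac\theta\tau G+G')=(x,\delta w+\xi^w)$, namely $\pi$.

Set $\Delta_t=F(q_t)-F(x)$ and $M=\beta\sigma^3\sqrt d$. Since $F$ is $\sigma^2\beta$-Lipschitz and $\|\dot q_t\|_{L^2}=\sigma\sqrt d$ for all $t$, we have $\|\Delta_t\|_{L^2}\le Mt$. By (12) and Taylor's formula,

$$
x^+-x^*=\int_0^\tau(\tau-t)\,\Delta_t\,\mathrm dt,\qquad w^+-w^*=\frac\theta\tau\int_0^\tau\Delta_t\,\mathrm dt .
$$

Minkowski's inequality then gives

$$
\mathrm W_{a,b}(\pi K,\pi)\le\|x^+-x^*\|_{L^2}+2\|w^+-w^*\|_{L^2}\le M\Big(\frac{\tau^3}6+\theta\tau\Big).
$$

Substituting this into (11) proves (6).

**Comparison with $E_{\rm pos}$ and $E_{\rm mom}$.** Let

$$
m=\frac{\tau^2}{2\zeta}=\frac1\zeta\int_0^\zeta(1-\mathrm e^{-t})\,\mathrm dt,\qquad\text{so that }0<m\le\theta .
$$

After division by $d\kappa^2\sigma^2$, the squares of the two summands in (6) are $\frac{32}{81}\zeta m^3$ and $\frac{32}9\theta^2m/\zeta$. Since $\frac{32}{81}<\frac12$ and $\frac{32}9<4$, it suffices to prove

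$$
\theta^3\le f_{\rm mom}(\zeta)\qquad\text{and}\qquad\zeta^2m^3\le f_{\rm pos}(\zeta).
$$

The first inequality, which is also a consequence of Alzer's bounds on the incomplete gamma function [Alz97], follows from

$$
\mathrm e^{2\zeta}\big(f_{\rm mom}(\zeta)-\theta^3\big)=3\mathrm e^\zeta+\mathrm e^{-\zeta}-4-2\zeta-2\zeta^2=\sum_{k\ge3}\frac{3+(-1)^k}{k!}\,\zeta^k\ge0 .
$$

In the second inequality, both sides vanish as $\zeta\to0$, so we compare derivatives in $\zeta$. We have $\zeta m'=\theta-m$, and $y\mapsto y^2(3\theta-y)$ is increasing on $[0,\theta]$. Therefore

$$
(\zeta^2m^3)'=\zeta m^2(3\theta-m)\le2\zeta\theta^3\le2\zeta f_{\rm mom}(\zeta)=f_{\rm pos}'(\zeta).
$$

Integrating from $0$ completes the proof. ∎
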